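# Optimal Inputs for Information and Energy Transmission over the Peak-Limited Scalar Gaussian Channel Are Finitely Supported at Almost Every Energy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harvesting function of a practical receiver can have jumps and kinks, so it is natural to assume only that it has bounded variation. The known proofs that a finite constellation is optimal on the Gaussian channel then fail, because they need an analytic constraint function. We show that the conclusion survives. For the real scalar Gaussian channel with an amplitude constraint and any bounded upper semicontinuous harvesting function, the input achieving the capacity-energy function has finite support at almost every energy level. For rates bounded away from zero and from capacity, the levels that need more than $n$ mass points have measure at most $cK\exp(-(\log n)^2/c)$. Here $K$ bounds the oscillation of the harvesting function, and $c$ does not depend on that function. The optimal input can have a density at only countably many levels. On the other hand, for a Baire-generic absolutely continuous harvesting function, infinite supports occur on a dense, uncountable subset of the tradeoff curve.

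**Index Terms:** energy harvesting, capacity-energy function, discrete inputs, functions of bounded variation

## I. Introduction

In simultaneous information and energy transmission (SIET), one signal carries a message and powers the receiver. The tradeoff between the two tasks is the capacity-energy function [1]. It depends on a harvesting function that is usually known only through measurements. Seo and Varshney [2] studied the resulting loss for smooth harvesters. Seo and Kim [3] argued that real circuits can change abruptly, and extended the study to harvesting functions of bounded variation.

This rougher model raises a question that comes before sampling: what does the optimal input look like? The analysis in [3] admits only inputs with a bounded density. Its authors also note that the known results for the peak-limited Gaussian channel give finitely many mass points. Neither description is valid for the whole class. Indeed, every input distribution is optimal at some energy level for some harvester of bounded variation.

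There are two main approaches to discreteness for Gaussian channels. The first, due to Smith [4], shows that the support lies in the zero set of a nonzero analytic function. It has been extended to many noise laws [5], [6], to general analytic costs [7], and to analytic harvester models [8]. The second counts those zeros and bounds the number of mass points [9]. Recent work follows the support as the amplitude changes, with no cost or a quadratic one [10]–[12]. Both approaches need a constraint function that is analytic, at least piecewise. For uniform noise, a convex cost makes the support an interval whenever the cost constraint is active [13]. We know of no result that rules out such behavior for Gaussian noise and a harvester that is merely of bounded variation, or even infinitely differentiable.

This work fixes an arbitrary harvester and asks on how much of its capacity-energy curve the optimal input can have infinite support. The setting throughout is the real scalar Gaussian channel with an amplitude constraint and one energy constraint. The harvester is bounded and upper semicontinuous. We prove the following.

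- The optimal input has finite support at almost every energy level (Theorem 1).
- For rates bounded away from zero and from capacity, every moment of the number of mass points along the curve is bounded, uniformly over harvesters with a given oscillation. In particular, the bound holds for designs based on reconstructed harvesters, however many samples are used (Corollary 1).
- At all but countably many levels, the support has Lebesgue measure zero. At those levels, any bound on the input density strictly reduces the rate (Theorem 2).
- In the first statement, "almost every" cannot be replaced by "all but countably many," even for absolutely continuous harvesters (Theorem 3).

The proof removes the harvester from the problem by comparing neighboring points of the curve. When the optimal input has many mass points, its output density $q$ must move along the curve almost in the direction $-q\log q$, up to normalization. This direction has complex branch points, so its high-degree Hermite components are far larger than those of any output density. The motion must therefore be undone at nearby energy levels. A sign-change argument shows that it can be undone only at a bounded rate, and only at about one scale at a time.

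Several tools are borrowed. Hermite expansions of Gaussian mixtures are used as in [14]. Controlling high moments by interpolation is in the spirit of [15], and sign changes were applied to optimal inputs in [9]. The link between analyticity in a strip and the decay of Hermite coefficients is due to Hille [16].

Section II sets up the problem. Section III proves finiteness, Section IV examines the exceptional levels, and Section V concludes.

## II. Background and Formulation

### A. Capacity-Energy Function

The channel is $Y=X+Z$, where $X\in\mathcal X=[-A,A]$ and $Z$ has the standard normal density $\gamma$. After shifting and scaling, this covers the alphabet $[0,1]$ of [3] with any noise variance. Logarithms are natural.

An input distribution $P$ has output density $q_P=f_P\gamma$, where $f_P(y)=\int e^{xy-x^2/2}\,dP(x)$. With $\kappa(y)=e^{A|y|+A^2/2}$, we have
$$1/\kappa\le f_P\le\kappa. \tag{1}$$
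Let $h$ denote differential entropy. The mutual information $I(P)=h(q_P)-h(\gamma)$ is weakly continuous and strictly concave. Its maximum $C_{\max}$ is attained at a unique input $P^*$, which has finite support [4]. The capacity-energy function of a harvester $\beta$ is
$$C_\beta(B)=\max\Big\{I(P):\int\beta\,dP\ge B\Big\}.$$

Define
$$v_P=-\log q_P-h(q_P),\qquad \mathsf W\psi(z)=\int\psi(y)\,e^{zy-z^2/2}\gamma(y)\,dy .$$
The marginal information density $i(x;P)=D(\gamma(\cdot-x)\|q_P)$ extends to the entire function
$$i(x;P)=I(P)+\mathsf Wv_P(x)=x^2/2-\mathsf W\log f_P(x). \tag{2}$$
For any two inputs,
$$\int i(x;P)\,dP'(x)=I(P')+D(q_{P'}\|q_P). \tag{3}$$

### B. Harvesting Functions and Optimality

A *harvester* is a bounded upper semicontinuous function $\beta$ on $\mathcal X$. We let $K$ be an upper bound on $\sup\beta-\inf\beta$. The total variation of $\beta$, when finite, is one such bound. Put
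$$B_0=\int\beta\,dP^*,\qquad B_{\max}=\max\beta .$$
By compactness and strict concavity, each level $B\le B_{\max}$ has a unique optimal input. For $B\le B_0$, it is $P^*$.

Semicontinuity serves only to make the maximum exist. Replacing a bounded Borel function by its upper semicontinuous envelope leaves the supremal rate unchanged for $B<B_{\max}$. To see this, mix an input with a maximizer of the envelope, approximate the result by a finitely supported input, and move its atoms slightly. Any optimal input for the original function is thus optimal for the envelope, so the whole class of [3] is covered.

For $\lambda>0$, let $P_\lambda$ be the unique maximizer in
$$G(\lambda)=\max_P\Big[\int\beta\,dP+\lambda I(P)\Big].$$
Write $S_\lambda$, $q_\lambda$, $R_\lambda$ and $B_\lambda$ for its support, output density, rate and energy, and put $v_\lambda=v_{P_\lambda}$. By uniqueness, $P_\lambda$ is weakly continuous in $\lambda$. The Kuhn–Tucker conditions read
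$$\beta\le g_\lambda:=G(\lambda)-\lambda\, i(\cdot;P_\lambda)\ \text{ on }\mathcal X,\qquad \beta=g_\lambda\ \text{ on }S_\lambda. \tag{4}$$
The inequality follows by differentiating toward a point mass. The equality holds because $\{\beta<g_\lambda\}$ is open and $P_\lambda$-null.

### C. Problem Formulation

Let $N_\beta(B)\in\{1,2,\ldots,\infty\}$ be the size of the support of the optimal input at level $B$. We study its distribution on
$$\mathcal B_\eta=\{B<B_{\max}:\eta\le C_\beta(B)\le C_{\max}-\eta\},\qquad \eta>0.$$
These sets exhaust $(B_0,B_{\max})$ as $\eta\downarrow0$.

From now on, $c$ denotes a large constant that may change from line to line. It depends only on $A$ and $\eta$, and never on $\beta$. The same applies to thresholds such as "for large $s$."

The following lemma lets us use $\lambda$ as the parameter of the curve.

**Lemma 1.** For $0<\lambda<\lambda'$,
$$4\lambda\|\sqrt{q_{\lambda'}}-\sqrt{q_\lambda}\|_{L_2(dy)}^2\le(\lambda'-\lambda)(R_{\lambda'}-R_\lambda)\le(\lambda'-\lambda)\int v_\lambda(q_{\lambda'}-q_\lambda), \tag{5}$$
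$$\|\sqrt{q_{\lambda'}}-\sqrt{q_\lambda}\|_{L_2(dy)}+(R_{\lambda'}-R_\lambda)\le c(\lambda'-\lambda)/\lambda. \tag{6}$$
Moreover, $G'(\lambda)=R_\lambda$, the map $\lambda\mapsto B_\lambda$ is $c$-Lipschitz, and $\lambda(C_{\max}-R_\lambda)\le K$. Every $B\in(B_0,B_{\max})$ equals $B_\lambda$ for some $\lambda$. The optimal input at that level is $P_\lambda$, and it depends continuously on $B$.

*Proof.* Integrating (4) against $P_{\lambda'}$ and using (3) gives
$$B_{\lambda'}-B_\lambda\le-\lambda(R_{\lambda'}-R_\lambda)-\lambda D(q_{\lambda'}\|q_\lambda).$$
Add the same inequality with $\lambda$ and $\lambda'$ exchanged, and use $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. This gives the first part of (5). The second part holds because
$$R_{\lambda'}-R_\lambda=\int v_\lambda(q_{\lambda'}-q_\lambda)-D(q_{\lambda'}\|q_\lambda).$$
Since $|v_\lambda|\le c(1+y^2)$, the Cauchy–Schwarz inequality bounds the integral by $c\|\sqrt{q_{\lambda'}}-\sqrt{q_\lambda}\|_{L_2(dy)}$. Hence (6) follows.

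Thus $R_\lambda$ is a continuous subgradient of the convex function $G$, and so it is the derivative. The two inequalities that we added also give $0\le B_\lambda-B_{\lambda'}\le\lambda'(R_{\lambda'}-R_\lambda)$. Applying (6) on short intervals yields the Lipschitz bound.

Comparison with $P^*$ gives $\lambda(C_{\max}-R_\lambda)\le K$. So $P_\lambda\to P^*$ and $\limsup B_\lambda\le B_0$ as $\lambda\to\infty$. Comparison with a point mass gives $B_\lambda\ge B_{\max}-\lambda C_{\max}$. Hence $B_\lambda$ takes every value in $(B_0,B_{\max})$, and $P_\lambda$ is clearly optimal at level $B_\lambda$. Compact subsets of this interval have compact preimages, which gives continuity in $B$. ∎

### D. Hermite Expansions

We write $\langle\psi,\phi\rangle=\int\psi\phi\,\gamma$, and $\|\cdot\|_{L_p}$ for the norm of $L_p(\gamma)$. For an output density $q=f\gamma$, we write $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$ for the inner product and norm of $L_2(q)$.

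Let $H_n$ be the orthonormal Hermite polynomials of $L_2(\gamma)$. In the addition formula
$$H_n(y+z)=\sum_{j\le n}\binom nj\sqrt{j!/n!}\;z^{n-j}H_j(y),$$
the absolute values of the coefficients sum to at most $e^{|z|\sqrt n}$. We also have $|H_j(0)|\le1$ and $\kappa\gamma\le e^{A^2}[\gamma(\cdot-A)+\gamma(\cdot+A)]$. Therefore
$$|H_n(z)|\le e^{|z|\sqrt n},\qquad \|H_n\|_q+\|H_n/f\|_q\le c\,e^{A\sqrt n}. \tag{7}$$
The generating function $e^{zy-z^2/2}=\sum_n z^nH_n(y)/\sqrt{n!}$ gives
$$\int H_n\,q_P=\frac{\int x^n\,dP}{\sqrt{n!}},\qquad \mathsf W\psi(z)=\sum_n\langle\psi,H_n\rangle\frac{z^n}{\sqrt{n!}}. \tag{8}$$
Since $\langle\psi,H_n\rangle=\langle\psi,H_n/f\rangle_q$, (7) shows that the second formula is valid, and defines an entire function, for every $\psi\in L_2(q)$.

## III. Finite Constellations

This section bounds the measure of the energy levels that need many mass points. We begin with three propositions that do not involve the harvester.

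The first has two readings. A measure with few sign changes is controlled by its low moments. A function with many zeros has small low-order coefficients. Put
$$\theta_{n,j}=\binom nj(2A)^{n-j}\sqrt{j!/n!}\,.$$

**Proposition 1.** Let $\pi$ be a monic polynomial of degree $l\ge0$ with all its roots in $\mathcal X$.

1. Let $\nu$ be a finite signed measure on $\mathcal X$ such that $\pi\nu$ has one sign, and let $a_n=\int x^n\,d\nu/\sqrt{n!}$. Then $|a_n|\le\sum_{j\le l}\theta_{n,j}|a_j|$ for $n>l$.
2. If the entire function $\sum_n a_nz^n/\sqrt{n!}$ is divisible by $\pi$, then $|a_j|\le\sum_{n\ge l}\theta_{n,j}|a_n|$ for $j<l$.

Furthermore, if $\sqrt n-\sqrt j\ge T\ge2e^2A$, then $\theta_{n,j}\le e^{-T\sqrt n}$.

*Proof.* See Appendix A. ∎

Next, fix an input $P$ and drop it from the notation. Let $p_k$ minimize $\|v-p/f\|_q$ over polynomials $p$ of degree at most $k$. Put
$$r_k=v-p_k/f,\qquad \epsilon_k=\|r_k\|_q .$$
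The sequence $\epsilon_k$ is nonincreasing. By orthogonality,
$$\langle r_k,H_j\rangle=0\ \ (j\le k),\qquad \langle r_k,v\rangle_q=\epsilon_k^2,\qquad \|p_k/f\|_q\le\|v\|_q\le c. \tag{9}$$
With (7), the last bound gives
$$|\langle p_k,H_j\rangle|\le c\,e^{A\sqrt j}. \tag{10}$$

**Proposition 2.** There is $b=b(A,\eta)\ge1$ such that, for all large $k$ and all $P$ with $I(P)\ge\eta$,
$$e^{-b\sqrt k}\le\epsilon_k\le e^{-\sqrt k/b}.$$

*Proof.* See Appendix B. ∎

**Proposition 3.** For $k\ge1$ and all inputs $P,P'$, we have $\|r_k(P)\|_{L_4}\le c^k$ and
$$\|r_k(P)-r_k(P')\|_{L_4}+|\epsilon_k(P)^2-\epsilon_k(P')^2|\le c^k\,\|f_P-f_{P'}\|_{L_1}^{1/32}.$$

*Proof.* See Appendix C. ∎

### A. Motion Along the Curve

We say that $\psi$ has *exponential growth* if it is measurable and $|\psi(y)|\le ae^{a|y|}$ for some $a$. The next lemma splits $v_\lambda$ into the velocity of the output density and a remainder whose transform vanishes on the support.

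**Lemma 2.** For almost every $\lambda$, there is a decomposition $v_\lambda=u+w$ in $L_2(q)$, where $q=q_\lambda$, with the properties below. Let $M$ be the number of zeros of $\mathsf Ww$ in $\mathcal X$, counted with multiplicity, and let $M=\infty$ if $\mathsf Ww\equiv0$.

1. $\lambda\frac{d}{d\lambda}\int\psi\,q_\lambda=\langle\psi,u\rangle_q$ for every $\psi$ of exponential growth.
2. $\langle u,w\rangle_q\ge0$. In particular, $\|u\|_q\le c$ and $\|w\|_q^2\le\langle w,v_\lambda\rangle_q$.
3. $S_\lambda$ has at most $M$ points.
4. If $M<\infty$, then $|\langle u,H_n\rangle_q|\le\sum_{j\le M}\theta_{n,j}|\langle u,H_j\rangle_q|$ for $n>M$.

*Proof.* By (6), $\lambda\mapsto\sqrt{q_\lambda}$ is a locally Lipschitz curve in a Hilbert space, so it is differentiable almost everywhere. At such a point, write its derivative as $u\sqrt q/(2\lambda)$ and put $w=v_\lambda-u$.

Let $\Delta=\lambda'-\lambda\to0$, $q'=q_{\lambda'}$ and $\xi=\sqrt{q'/q}-1$. Then $2\xi/\Delta\to u/\lambda$ in $L_2(q)$. By (1), $1/\kappa\le1+\xi\le\kappa$. So both $q'/q-1$ and $\log(q'/q)$ differ from $2\xi$ by at most $2\kappa\xi^2$. Hölder's inequality gives
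$$\int|\psi|\kappa\xi^2q\le\|\xi\|_q^{3/2}\Big(\int|\psi|^4\kappa^6q\Big)^{1/4}=o(\Delta).$$
Consequently,
$$\frac\lambda\Delta\int\psi\,(q'-q)\to\int\psi u\,q,\qquad \frac\lambda\Delta\int\psi\log\frac{q'}q\;q\to\int\psi u\,q, \tag{11}$$
uniformly over functions $\psi$ with a common growth bound. The first limit is claim 1.

Divide (5) by $\Delta^2$ and let $\Delta\downarrow0$. This gives $\|u\|_q^2\le\langle u,v_\lambda\rangle_q$, which is claim 2.

Now take $\psi=e^{zy-z^2/2}/f$ in the second limit of (11). Together with (2) and $G'=R_\lambda$, this shows that
$$\frac{g_{\lambda'}-g_\lambda}{\Delta}\to R_\lambda-i(\cdot;P_\lambda)+\mathsf Wu=-\mathsf Ww \tag{12}$$
locally uniformly in $\mathbb C$. If $x\in S_\lambda$, then (4) shows that $\lambda'\mapsto g_{\lambda'}(x)$ has a minimum at $\lambda$. Hence $\mathsf Ww(x)=0$, which proves claim 3.

Finally, suppose that $M<\infty$. By (12) and Hurwitz's theorem, $g_{\lambda'}-g_\lambda$ has at most $M$ zeros in $\mathcal X$, with multiplicity, for small $\Delta\ne0$. Let $\pi$ be the monic polynomial with these zeros. By (4), $g_{\lambda'}-g_\lambda$ is nonnegative on $S_\lambda$ and nonpositive on $S_{\lambda'}$. Its quotient by $\pi$ has no zero in $\mathcal X$, so $\pi\,(P_{\lambda'}-P_\lambda)$ has one sign. Apply Proposition 1 to $\nu=\lambda(P_{\lambda'}-P_\lambda)/\Delta$ and pass to the limit using (8) and (11). This proves claim 4. ∎

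The functions $u\sqrt q$ and $\mathsf Ww$ are limits of difference quotients, so they are measurable in $\lambda$. The same holds for $M$, by Hurwitz's theorem.

Fix an integer $T\ge2e^2A+b+2$, and define the scales
$$k_s=T^2s^2,\qquad d_s=\epsilon_{k_s}(P_\lambda).$$
The next lemma describes the motion on either side of the degree $M$. At scales below $M$, the velocity $u$ is close to $v_\lambda$. At scales above $M$, it has almost no component.

**Lemma 3.** Let $\lambda$ be as in Lemma 2, with $R_\lambda\ge\eta$, and let $s$ be large.

1. If $M\ge k_{s+1}$, then $\|w\|_q\le(1+e^{-s})d_s$.
2. If $M\le k_{s-1}$, then $|\langle r_{k_s},u\rangle_q|\le e^{-s}d_s^2$.

*Proof.* Write $k=k_s$ and $\delta_s=\sum_{n>k}n\,e^{(2A-T)\sqrt n}$. By the choice of $T$ and Proposition 2, for any fixed $c$ and all large $s$,
$$c\,\delta_s\le e^{-(b+1)\sqrt k}\le e^{-s}d_s. \tag{13}$$

Suppose that $M\ge k_{s+1}$. Apply the second part of Proposition 1 to $\mathsf Ww$ with $l=k_{s+1}$. By (7) and (8), for $j\le k$,
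$$|\langle w,H_j\rangle|\le c\|w\|_q\sum_{n\ge k_{s+1}}e^{(A-T)\sqrt n}.$$
With (10), this gives $|\langle w,p_k\rangle|\le c\,\delta_s\|w\|_q$. By Lemma 2,
$$\|w\|_q^2\le\langle w,v_\lambda\rangle_q=\langle w,r_k\rangle_q+\langle w,p_k\rangle\le(d_s+c\,\delta_s)\|w\|_q .$$
The first claim follows from (13).

Suppose next that $M\le k_{s-1}$. Lemma 2 and (7) give $|\langle u,H_n\rangle_q|\le c\,n\,e^{(A-T)\sqrt n}$ for $n>k$. Hence the series $\sum_n\langle u,H_n\rangle_q\,H_n/f$ converges absolutely in $L_2(q)$, and its part with $n>k$ has norm at most $c\,\delta_s$. Its sum has the same inner product as $u$ with every polynomial. Polynomials are dense in $L_2(q)$, so the sum is $u$. By (9), the part with $n\le k$ is orthogonal to $r_k$ in $L_2(q)$. Thus $|\langle r_k,u\rangle_q|\le c\,\delta_sd_s$, and (13) applies again. ∎

We measure the motion at scale $s$ by
$$\Phi_s(\lambda)=\frac{\langle r_{k_s},u\rangle_q}{d_{s-2}^2}.$$
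Because the input is peak-limited, this motion must average to almost zero.

**Lemma 4.** If $R_\lambda\ge\eta$ on $[1,2]$, then for large $s$,
$$\Big|\int_1^2\Phi_s(\lambda)\,\frac{d\lambda}\lambda\Big|\le e^{-s}.$$

*Proof.* Write $k=k_s$ and $\psi_\lambda=r_k(P_\lambda)/d_{s-2}^2$. This function has exponential growth. By (6) and Propositions 2 and 3,
$$\|\psi_\lambda\|_{L_4}\le c^k,\qquad \|\psi_\lambda-\psi_{\lambda'}\|_{L_4}\le c^k|\lambda-\lambda'|^{1/32}.$$
By (9), the Hermite coefficients of $\psi_\lambda$ vanish up to degree $k$. So (8) gives, for every input $P$,
$$\Big|\int\psi_\lambda\,q_P\Big|\le\|\psi_\lambda\|_{L_2}\Big(\sum_{n>k}\frac{A^{2n}}{n!}\Big)^{1/2}\le\frac{c^k}{\sqrt{k!}}. \tag{14}$$

Divide $[1,2]$ into $J=\lceil(k!)^{1/4}\rceil$ equal intervals $[\lambda_j,\lambda_{j+1}]$. On each of them, replace $\psi_\lambda$ by $\psi_{\lambda_j}$. Since $\|u\|_q\le c$ and $\|\cdot\|_q\le c\|\cdot\|_{L_4}$, the total error is at most $c^kJ^{-1/32}$.

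The map $\lambda\mapsto\int\psi_{\lambda_j}q_\lambda$ is Lipschitz. By Lemma 2, the $j$th interval therefore contributes $\int\psi_{\lambda_j}(q_{\lambda_{j+1}}-q_{\lambda_j})$, to which (14) applies. Hence the integral in the lemma has absolute value at most
$$c^k\big(J^{-1/32}+J/\sqrt{k!}\,\big),$$
which is below $e^{-s}$ for large $s$. ∎

### B. Number of Mass Points

We can now prove the main result.

**Theorem 1.** For all $A,\eta>0$, there is a constant $c$ with the following property. For every bounded upper semicontinuous $\beta$ on $[-A,A]$ with $\sup\beta-\inf\beta\le K$, and every $n\ge1$,
$$\operatorname{Leb}\{B\in\mathcal B_\eta:N_\beta(B)>n\}\le cK\exp\big(-(\log n)^2/c\big).$$
In particular, $N_\beta(B)<\infty$ for almost every $B<B_{\max}$.

*Proof.* Assume first that $R_\lambda\ge\eta$ on $[1,2]$. Fix a large integer $t$ and a point $\lambda\in[1,2]$ as in Lemma 2. We bound $\Phi_s$ from below for $t<s\le2t$. From $u=v_\lambda-w$ and (9),
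$$\Phi_s\ge\frac{d_s(d_s-\|w\|_q)}{d_{s-2}^2}. \tag{15}$$
There are three cases.

- If $M\ge k_{s+1}$, then (15) and the first part of Lemma 3 give $\Phi_s\ge-e^{-s}$.
- If $M\le k_{s-1}$, then the second part of Lemma 3 gives $\Phi_s\ge-e^{-s}$.
- If $k_{s-1}<M<k_{s+1}$, then Lemma 3 at scale $s-2$ gives $\|w\|_q\le2d_{s-2}$. By (15), $\Phi_s\ge-\|w\|_q^2/(4d_{s-2}^2)\ge-1$.

The third case occurs for at most two values of $s$, and only when $M\ge k_t$.

When $M$ is much larger, every term is positive. Let $L=\lceil2b^2\rceil+1$ and suppose that $M\ge k_{Lt}$. For $t<s\le2t$, Lemma 3 and Proposition 2 give
$$\|w\|_q\le2d_{Lt-1}\le2e^{-T(Lt-1)/b}\le\tfrac12e^{-2bTt}\le\tfrac12d_s .$$
Therefore
$$\sum_{s=t+1}^{2t}\Phi_s\overset{(a)}\ge\frac12\sum_{s=t+1}^{2t}\frac{d_s^2}{d_{s-2}^2}\overset{(b)}\ge\frac t2\Big(\frac{d_{2t}d_{2t-1}}{d_td_{t-1}}\Big)^{2/t}\overset{(c)}\ge\frac t2\,e^{-8bT}.$$
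Here (a) uses (15), (b) is the inequality of arithmetic and geometric means, and (c) uses $e^{-bTs}\le d_s\le1$.

Combining all cases, for almost every $\lambda\in[1,2]$,
$$\sum_{s=t+1}^{2t}\Phi_s\ge\frac tc\,\mathbf 1\{M\ge k_{Lt}\}-2\cdot\mathbf 1\{M\ge k_t\}-e^{-t}. \tag{16}$$
Define
$$\rho(t)=e^{-t}+\int_1^2\mathbf 1\{M\ge k_t\}\,\frac{d\lambda}\lambda .$$
By Lemma 4, the left side of (16) has integral at most $e^{-t}$ against $d\lambda/\lambda$. Since also $e^{-Lt}\le e^{-t}/t$, we obtain
$$\rho(Lt)\le\frac ct\,\rho(t)\qquad\text{for all integers }t\ge t_0,$$
where $t_0$ depends only on $A$ and $\eta$. Iterating gives $\rho(L^jt_0)\le2c^jL^{-j(j-1)/2}$. As $\rho$ is decreasing, $\rho(t)\le c\exp(-(\log t)^2/c)$. By Lemma 2, $|S_\lambda|\le M$, so
$$\operatorname{Leb}\{\lambda\in[1,2]:|S_\lambda|>n\}\le c\exp\big(-(\log n)^2/c\big).$$

The constants do not depend on $\beta$, so we may apply this bound to $\beta/\lambda_0$. Since $R_\lambda$ is nondecreasing, whenever $R_{\lambda_0}\ge\eta$ we get
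$$\operatorname{Leb}\{\lambda\in[\lambda_0,2\lambda_0]:|S_\lambda|>n\}\le c\lambda_0\exp\big(-(\log n)^2/c\big). \tag{17}$$

By Lemma 1, the set $\Lambda=\{\lambda:\eta\le R_\lambda\le C_{\max}-\eta\}$ lies in $(0,K/\eta]$. For each interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$, that meets $\Lambda$, apply (17) with $\lambda_0$ the least point of the intersection. These points sum to at most $4K/\eta$. The $c$-Lipschitz map $\lambda\mapsto B_\lambda$ carries $\Lambda$ onto a set containing $\mathcal B_\eta$, which proves the stated bound.

Letting $n\to\infty$ and then $\eta\downarrow0$ gives finiteness almost everywhere in $(B_0,B_{\max})$. For $B\le B_0$, the optimal input is $P^*$. ∎

The map $\lambda\mapsto R_\lambda$ is also locally Lipschitz. So the exceptional points of the curve have measure zero on the rate axis as well.

**Corollary 1.** For every $\alpha>0$ and every harvester with oscillation at most $K$,
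$$\int_{\mathcal B_\eta}N_\beta(B)^\alpha\,dB\le c(A,\eta,\alpha)\,K .$$

*Proof.* The set $\mathcal B_\eta$ has measure at most $K$, and the tail in Theorem 1 decays faster than every power of $n$. ∎

The corollary applies to the design rule of [2], [3] when point masses are allowed. Take any reconstruction from $m$ samples, noisy or not, clip it to an interval of length $K$, and pass to its upper semicontinuous envelope. It may have of order $m$ jumps or kinks, each a possible location for a mass point. Even so, the size of the optimal constellation, integrated over $\mathcal B_\eta$, stays bounded as $m\to\infty$.

## IV. Exceptional Energy Levels

Exceptional levels do occur. Given any input $P$, let $\beta$ be a constant minus $i(\cdot;P)$. By (3), $P$ is then the maximizer for $\lambda=1$. This section shows that levels at which the optimal input has a density are rare, while levels with infinite support can be topologically typical.

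### A. Inputs with a Density

**Theorem 2.** For every harvester, the optimal supports at two distinct levels in $(B_0,B_{\max})$ share only finitely many points. Hence, for all but countably many $B<B_{\max}$, the optimal support has Lebesgue measure zero. At each such level, restricting the input to densities bounded by any finite $c_{\max}$ either strictly reduces the rate or makes the level infeasible.

*Proof.* Distinct levels correspond to multipliers $\lambda\ne\lambda'$. By (4), the entire function $g_\lambda-g_{\lambda'}$ vanishes on $S_\lambda\cap S_{\lambda'}$. By (1) and (2), it equals $(\lambda'-\lambda)x^2/2+O(|x|)$ as $x\to\infty$. It is therefore not identically zero, and the intersection is finite.

The Lebesgue measures of the supports thus sum to at most $2A$, so only countably many are positive. For the last claim, the feasible inputs with density at most $c_{\max}$ form a weakly compact set that omits the unique optimal input. ∎

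The restriction to bounded densities in [3] therefore has a cost on the Gaussian channel at all but countably many levels. Taking more samples does not remove this cost.

### B. Infinite Supports

Let $\mathsf{AC}$ be the Banach space of absolutely continuous functions on $\mathcal X$, with norm $\|\beta\|_\infty+\mathsf{TV}(\beta)$. The next theorem uses a Baire category argument. A similar phenomenon is known for generic continuous functions in ergodic optimization; see the discussion in [17].

**Theorem 3.** For every $\beta$ in a dense $G_\delta$ subset of $\mathsf{AC}$, we have $B_0<B_{\max}$, and the levels with $N_\beta(B)=\infty$ form a dense $G_\delta$ subset of $(B_0,B_{\max})$.

*Proof.* For fixed $\lambda$ and $n$, let $\mathcal O_{\lambda,n}=\{\beta\in\mathsf{AC}:|S_\lambda|>n\}$. The unique maximizer $P_\lambda$ depends continuously on $\beta$, and support size is lower semicontinuous under weak convergence. Hence $\mathcal O_{\lambda,n}$ is open.

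To see that it is dense, take any $\beta\in\mathsf{AC}$ and let $\phi=g_\lambda-\beta\ge0$. For $0<\delta<1$, let $U_\delta$ be uniform on an interval inside the nonempty, relatively open set $\{\phi<\delta\}$. Define
$$Q_\delta=(1-\delta)P_\lambda+\delta U_\delta,\qquad \beta_\delta=G(\lambda)-\lambda\,i(\cdot;Q_\delta)-(\phi-\delta)_+ .$$
By (3), every input satisfies $\int\beta_\delta\,dP+\lambda I(P)\le G(\lambda)$, with equality at $Q_\delta$. So $\beta_\delta\in\mathcal O_{\lambda,n}$.

As $\delta\downarrow0$, dominated convergence gives $i(\cdot;Q_\delta)\to i(\cdot;P_\lambda)$ in $C^1(\mathcal X)$. Also, $\phi-(\phi-\delta)_+$ is bounded by $\delta$ and has total variation $\int_{\{0<\phi<\delta\}}|\phi'|\to0$. Thus $\beta_\delta\to\beta$ in $\mathsf{AC}$.

By Baire's theorem, the intersection of the sets $\mathcal O_{\lambda,n}$ over all $n$ and all rational $\lambda>0$ is a dense $G_\delta$. Let $\beta$ belong to it. If $B_0=B_{\max}$, then $P_\lambda=P^*$ would have finite support, so $B_0<B_{\max}$. By Lemma 1, each set $\{B:N_\beta(B)>n\}$ is open in $(B_0,B_{\max})$. It is also dense there, because it contains every level $B_\lambda$ in that interval with $\lambda$ rational. Intersecting over $n$ completes the proof. ∎

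Adding a constant makes these harvesters nonnegative. For each of them, every subinterval of $(B_0,B_{\max})$ contains uncountably many levels with infinite support. By Theorem 1, those levels still have measure zero.

## V. Conclusion

On the peak-limited real scalar Gaussian channel, finite constellations are optimal at almost every energy level for every bounded upper semicontinuous harvesting function. Away from the two ends of the curve, their sizes obey a tail bound that depends on the harvester only through its oscillation. The exceptional set can nevertheless be dense and uncountable. Replacing $\beta$ by minus a cost gives the same statements for capacity-cost functions with bounded lower semicontinuous costs.

Some restriction on the channel is necessary. Without the amplitude constraint, a quadratic cost gives Gaussian inputs at every positive power. With complex inputs, rotational symmetry gives inputs supported on circles [18]. The conclusion also fails for uniform noise [13].

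The constant in Theorem 1 is not explicit, because Proposition 2 uses compactness, and we do not claim that the tail is optimal. Finding the true tail, adding an average-power constraint, and treating other analytic noise laws remain open.

## Appendix A: Proof of Proposition 1

Let $x_1,\ldots,x_l$ be the roots of $\pi$, and let $\pi_i(x)=\prod_{t\le i}(x-x_t)$. For $n\ge l$, Newton's interpolation formula reads
$$x^n=\sum_{i<l}\alpha_i\pi_i(x)+\alpha_l(x)\pi(x). \tag{18}$$
Each $\alpha_i$ is a divided difference of order $i$ of the $n$th power. So $|\alpha_i|\le\binom niA^{n-i}$, and this includes $i=l$ when $x\in\mathcal X$. The coefficient of $x^j$ in $\pi_i$ has absolute value at most $\binom ijA^{i-j}$. Moreover,
$$\sum_{i=j}^{n}\binom niA^{n-i}\binom ijA^{i-j}=\binom nj(2A)^{n-j}. \tag{19}$$

For the first claim, integrate (18) against $\nu$. Since $\pi\nu$ has one sign,
$$\Big|\int\alpha_l\pi\,d\nu\Big|\le\binom nlA^{n-l}\Big|\int\pi\,d\nu\Big| .$$
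Expanding $\pi_0,\ldots,\pi_l$ in monomials and using (19) gives
$$\Big|\int x^n\,d\nu\Big|\le\sum_{j\le l}\binom nj(2A)^{n-j}\Big|\int x^j\,d\nu\Big| ,$$
which is the claim after normalization.

For the second claim, the interpolating polynomial of the given function at the roots of $\pi$ is zero. It can be computed term by term, because the series converges locally uniformly. The terms with $n<l$ are reproduced exactly. For $n\ge l$, (18) and (19) bound the coefficient of $z^j$ in the interpolant of $z^n$ by $\binom nj(2A)^{n-j}$. Setting the total coefficient of $z^j$ to zero proves the claim.

Finally, $\sqrt n-\sqrt j\ge T$ implies $n-j\ge T\sqrt n$. Hence
$$\theta_{n,j}\le\frac{(2A\sqrt n)^{n-j}}{(n-j)!}\le\Big(\frac{2eA\sqrt n}{n-j}\Big)^{n-j}\le e^{-(n-j)}\le e^{-T\sqrt n}.$$
∎

## Appendix B: Proof of Proposition 2

Let
$$F(z)=f(z)\Big(\frac{z^2}2+\frac12\log2\pi-h(q)-\log f(z)\Big).$$
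On the real line, $F=fv$. So $\epsilon_k^2$ is the minimum of $\int(F-p)^2\gamma/f$ over polynomials $p$ of degree at most $k$.

*Upper bound.* In the strip $|\operatorname{Im}z|\le\pi/(3A)$, we have
$$\tfrac12f(\operatorname{Re}z)\le\operatorname{Re}f(z)\le|f(z)|\le f(\operatorname{Re}z).$$
Hence $F$ is analytic there and bounded by $ce^{c|\operatorname{Re}z|}$. Put $\widetilde F(y)=F(2y)$. Cauchy's estimates give $\|\widetilde F^{(j)}\|_{L_2}\le(cj)^j$ for $j\ge1$. Gaussian integration by parts gives
$$\sum_{n\ge j}\frac{n!}{(n-j)!}\langle\widetilde F,H_n\rangle^2=\|\widetilde F^{(j)}\|_{L_2}^2 .$$
By (1), $\gamma(y)/f(y)\le c\,\gamma(y/2)$. Therefore, for $1\le j\le k/2$,
$$\epsilon_k^2\le c\sum_{n>k}\langle\widetilde F,H_n\rangle^2\le\big(cj/\sqrt k\,\big)^{2j}.$$
Taking $j=\lfloor\sqrt k/(ec)\rfloor$ proves the upper bound.

*Lower bound.* The set $\{P:I(P)\ge\eta\}$ is weakly compact. It is therefore enough to prove the bound in a neighborhood of each of its points $Q$, with constants that may depend on $Q$.

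The function $f_Q$ is entire and of exponential type. If it had no zero, Hadamard's factorization theorem would give $f_Q(z)=e^{az+a'}$. Then $Q$ would be a point mass, contrary to $I(Q)\ge\eta$. So there is a closed path from $0$ to $0$ that avoids the zeros of $f_Q$ and along which $\log f_Q$ changes by a nonzero multiple of $2\pi\mathrm i$.

Choose $\tau>0$ such that $f_Q$ has no zero within distance $3\tau$ of the path. Cut the path into arcs of length at most $\tau$, at points $0=z_0,z_1,\ldots,z_J=0$. Let $\mathcal D_j$ be the closed disc of radius $3\tau$ about $z_j$.

For $P$ in a weak neighborhood of $Q$, we have $|f_P/f_Q-1|\le1/2$ on all these discs. Continuing $F$ along the path thus gives analytic branches $F_j$ on $\mathcal D_j$ that are uniformly bounded. Consecutive branches agree on the overlap of their discs, and
$$|F_J(0)-F_0(0)|\ge2\pi f_P(0)\ge2\pi e^{-A^2/2}. \tag{20}$$

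By (7) and (10), $|p_k|\le e^{c\sqrt k}$ on the discs. For a suitable constant $c_1$, the functions
$$E_j=(F_j-p_k)\,e^{-c_1\sqrt k}$$
are therefore bounded by $1$.

On $[-2\tau,2\tau]$, the function $E_0$ has Lebesgue $L_2$ norm at most $c\epsilon_k$ and derivative bounded by $1/\tau$. Hence $|E_0|\le c\epsilon_k^{2/3}$ on that interval. The two-constants theorem in each half-disc of radius $2\tau$ then gives $|E_0(z)|\le c\epsilon_k^{\alpha}$ for $|z|\le\tau$, with some fixed $\alpha>0$.

The three-circles theorem carries such a bound from radius $\tau$ about $z_j$ to radius $2\tau$, with a smaller exponent. The larger disc contains the disc of radius $\tau$ about $z_{j+1}$. After $J$ steps, we obtain $|E_0(0)|+|E_J(0)|\le c\epsilon_k^{\alpha'}$ with some fixed $\alpha'>0$.

The polynomial $p_k$ is single-valued, so (20) yields
$$2\pi e^{-A^2/2}\le c\,e^{c_1\sqrt k}\,\epsilon_k^{\alpha'}.$$
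This proves the lower bound. ∎

## Appendix C: Proof of Proposition 3

Mark the quantities belonging to $P'$ with a prime, and put $\delta=\|f-f'\|_{L_1}^{1/32}$. All powers of $\kappa$ are integrable against $\gamma$. By (1) and the Cauchy–Schwarz inequality,
$$\int|f-f'|^{16}\gamma\le c\,\|f-f'\|_{L_1}^{1/2},$$
so $\|f-f'\|_{L_{16}}\le c\delta$. We also have $|1/f-1/f'|\le\kappa^2|f-f'|$ and $|\log f-\log f'|\le\kappa|f-f'|$. Hölder's inequality then gives $|h(q)-h(q')|\le c\delta$ and
$$\|1/f-1/f'\|_{L_8}+\|v-v'\|_{L_8}\le c\delta. \tag{21}$$

By (9), the vector $\mathbf p$ of Hermite coefficients of $p_k$ solves $\Gamma\mathbf p=\mathbf v$, where
$$\Gamma_{ij}=\langle H_i,H_j/f\rangle,\qquad \mathbf v_i=\langle v,H_i\rangle,\qquad 0\le i,j\le k .$$
For any polynomial $p$ of degree at most $k$, with coefficient vector $\mathbf a$, we have $\mathbf a_j=\langle p/f,H_j\rangle_q$. So (7) gives
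$$|\mathbf a|^2\le c^k\|p/f\|_q^2=c^k\,\mathbf a^{\mathsf T}\Gamma\mathbf a .$$
Hence $\|\Gamma^{-1}\|\le c^k$, and likewise for $\Gamma'$.

Gaussian hypercontractivity [19] gives $\|H_n\|_{L_8}\le7^{n/2}$. With (21), it follows that $\|\Gamma-\Gamma'\|+|\mathbf v-\mathbf v'|\le c^k\delta$. Since
$$\mathbf p-\mathbf p'=\Gamma^{-1}\big[(\mathbf v-\mathbf v')-(\Gamma-\Gamma')\mathbf p'\big],$$
we get $\|p_k\|_{L_8}\le c^k$ and $\|p_k-p_k'\|_{L_8}\le c^k\delta$.

The claims now follow from (21) and Hölder's inequality, applied to $r_k=v-p_k/f$ and $\epsilon_k^2=\int r_k^2f\gamma$. ∎
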